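\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ik}{^{(k)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Cooperative Estimation Using Relative Information: Exact Solvability, and Constant-Factor Optimality on Bidirectional Networks with Finitely Many Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ heterogeneous linear agents that measure only output differences. In the cooperative estimator of Wu, Ugrinovskii and Allg\"ower, each agent reconstructs its own state and those of its neighbours, with gains obtained from a sufficient LMI condition. We show that suitable gains exist exactly when every agent and every independent strongly connected component is detectable. If the agent models come from a fixed finite set and the degrees are bounded, explicit gains achieve the $\mc H_\infty$ level $O(1+\mu^{-1/2})$, where $\mu\ge N^{-2}$ is a grounded eigenvalue of the directed graph. The level is thus $O(N)$, even on networks where the LMIs certify only exponentially large levels. If in addition some agent is not asymptotically stable, then on bidirectional graphs and directed rings this level is within a constant factor of that of the best centralized causal estimator. On bidirectional graphs with a model disturbance at every agent, a modified estimator removes the degree bound.
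\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

A state-space controller needs a state estimate, and in a large network no single device collects all the measurements from which to compute one. Distributed estimation replaces the central filter by local filters that communicate.

The theory is well developed when every node has to reconstruct the whole state. Existence conditions were established by \cite{Park2017}, \cite{Wang2018} and \cite{Mitra2018}. \cite{Kim2016} combine local observers with a strong coupling on the locally undetectable subspaces, and \cite{Han2018} reduce the order of such observers. Designs with $\mc H_\infty$ guarantees appear in \citep{Ugrinovskii2011,Jiao2020}, and a recent treatment of multi-agent systems is \citep{Cao2026}. When the plant is a group of $N$ agents, every node in these schemes produces an estimate whose dimension grows with $N$.

In multi-agent coordination, an agent usually needs only its own state, but may measure only output differences. For static variables, the accuracy attainable from such data is analyzed by \cite{Barooah2009}. For heterogeneous dynamic agents, \cite{Grip2012} achieve synchronization to a root agent. The work closest to ours is that of \cite{Wu2015a}, whose \emph{cooperative estimator} keeps at each agent only the states of that agent and its neighbours. Their main theorem says that feasibility of certain coupled LMIs implies convergence and an $\mc H_\infty$ bound. They also give necessary detectability conditions. The method was extended to physically coupled systems in \citep{Wu2015b}, and a distributed solution of such LMIs is studied in \citep{Wu2015c}. These design conditions are sufficient only. To our knowledge, it has remained open when the cooperative estimator exists and how much performance its small order costs.

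In this paper we keep the estimator and the performance criterion of \cite{Wu2015a}, and replace the LMIs by an explicit construction. We obtain three results.
\begin{enumerate}
\item On any directed graph, the cooperative estimator exists whenever any convergent estimator that respects the graph exists, of whatever order, linear or not (Theorem~\ref{thm:iff}).
\item For a fixed finite set of agent models and bounded degrees, it then achieves $\gamma=O(1+\mu^{-1/2})=O(N)$ (Theorem~\ref{thm:main}). Linear growth is unavoidable in general. The LMIs can require $\gamma$ to be exponential in $N$.
\item Under the same assumptions, if some agent is not asymptotically stable, this level is within a constant factor of the centralized optimum on bidirectional graphs and directed rings (Theorem~\ref{thm:lower}). On bidirectional graphs with a model disturbance at every agent, a variant makes both the order and the factor independent of the degrees (Theorem~\ref{thm:degree}).
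\end{enumerate}

Several ingredients are borrowed. Coupling only on the locally undetectable subspace follows \cite{Kim2016}. The role of shared modes in relative sensing was studied by \cite{Zelazo2008}. Grounded Laplacians are known to govern the $\mc H_\infty$ norm of leader-follower consensus, see \cite{Pirani2018}. The one-sided energy used below is that of the nonlinear Laplacian of \cite{Yoshida2016}, and Lemma~\ref{lem:weights} adapts the ground state method for Hardy inequalities, see \cite{Frank2008}. The main new step is a set of matrix weights that treats all shared modes with one Lyapunov function and without extra estimator states.

Section 2 introduces the graph quantities and the system class. Section 3 contains the design and the three results. Section 4 applies the design to synchronization. Section 5 gives two examples, the second of which shows that the constant factor does not extend to all strongly connected graphs.

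\section{PRELIMINARIES}

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_2$ for the norm of $\mc L_2[0,\infty)$, and $t_+=\max(t,0)$. A symbol without its vertex or edge index denotes the stacked vector. A minimum over the empty set is $\infty$, and $1/\infty=0$.

\subsection{Communication graphs}

Let $\mc G=(\mc V,\mc E)$ be a directed graph without loops on $\mc V=\{1,\dots,N\}$. Agent $k$ receives information from its neighbours $\mc N_k=\{j:(j,k)\in\mc E\}$. Its in-degree is $p_k$ and its out-degree is $q_k$. The graph is \emph{bidirectional} if the reverse of every edge is an edge. An \emph{independent strongly connected component} (iSCC) is a strongly connected component that no edge enters. Every vertex is reachable from some iSCC.

For $\phi\in\mathbb R^N$ define
\begin{align*}
\mc D(\phi)&=\sum_{(j,k)\in\mc E}(\phi_k-\phi_j)_+^2,\\
\bar{\mc D}(\phi)&=\sum_{(j,k)\in\mc E}(\phi_k-\phi_j)^2 .
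\end{align*}
For $\mc S\subset\mc V$, let $\mc K_{\mc S}$ be the cone of nonnegative vectors that vanish outside $\mc S$. Let $\mu(\mc S)$ and $\bar\mu(\mc S)$ be the minima of $\mc D$ and $\bar{\mc D}$ over the unit vectors of $\mc K_{\mc S}$. On a bidirectional graph, $\bar{\mc D}=2\mc D$, and $\mu(\mc S)$ is the smallest eigenvalue of the Laplacian grounded outside $\mc S$.

\begin{lem}\label{lem:mu}
If a nonempty set $\mc S$ contains an iSCC, then $\mu(\mc S)=0$. Otherwise $\mu(\mc S)\ge|\mc S|^{-2}$.
\end{lem}

\begin{pf}
The indicator vector of an iSCC has $\mc D=0$. If $\mc S$ contains no iSCC, each $k\in\mc S$ is reached from outside $\mc S$ by a path with at most $|\mc S|$ edges. For $\phi\in\mc K_{\mc S}$, the Cauchy--Schwarz inequality along this path gives $\phi_k^2\le|\mc S|\mc D(\phi)$. Sum over $k\in\mc S$. \hfill$\blacksquare$
\end{pf}

\begin{lem}\label{lem:weights}
Let $0<\lambda<\mu(\mc S)$. There are weights $m_{kj}\ge0$, $(j,k)\in\mc E$, with the following properties. The edges of positive weight form an acyclic graph, and $\sum_jm_{kj}>0$ if and only if $k\in\mc S$. Moreover,
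\begin{equation}\label{eq:hardy}
2\!\sum_{(j,k)\in\mc E}\! m_{kj}\ip{v_k}{v_k-v_j-\nu_{kj}}\ge\lambda\|v\|^2-\|\nu\|^2
\end{equation}
for all vectors $v_k,\nu_{kj}$ of a Euclidean space such that $v_k=0$ for $k\notin\mc S$.
\end{lem}

\begin{pf}
The function
\begin{equation}\label{eq:program}
\mc D(\phi)-\lambda\|\phi\|^2-2\sum_k\phi_k
\end{equation}
is continuously differentiable and coercive on $\mc K_{\mc S}$. Let $\phi$ minimize it there, and put $f_{kj}=(\phi_k-\phi_j)_+$. For $k\in\mc S$ the partial derivative in $\phi_k$ is nonnegative, that is,
\begin{equation}\label{eq:flow}
\sum_{j\in\mc N_k}f_{kj}-\sum_{l:\,k\in\mc N_l}f_{lk}\ge\lambda\phi_k+1 .
\end{equation}
Hence some $f_{kj}$ is positive, and so is $\phi_k$. Set $m_{kj}=f_{kj}/\phi_k$ for $k\in\mc S$ and $m_{kj}=0$ otherwise. Since $\phi$ increases strictly along edges of positive weight, these edges form no cycle.

Put $\tau_k=\|v_k\|^2/\phi_k$ on $\mc S$ and $\tau_k=0$ elsewhere. Consider an edge with $m=m_{kj}>0$, so that $\phi_j/\phi_k=1-m$. Then
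\begin{align*}
2\ip{v_k}{v_j}&\le(1-m)\|v_k\|^2+\phi_k\tau_j,\\
2m\ip{v_k}{\nu_{kj}}&\le m^2\|v_k\|^2+\|\nu_{kj}\|^2 .
\end{align*}
Both are cases of Young's inequality, except that for $j\notin\mc S$ both sides of the first are zero. As $2m-m(1-m)-m^2=m$, we obtain
\[
2m_{kj}\ip{v_k}{v_k-v_j-\nu_{kj}}\ge f_{kj}(\tau_k-\tau_j)-\|\nu_{kj}\|^2 .
\]
This also holds if $m_{kj}=0$, because then $f_{kj}=0$. In the sum over all edges, the coefficient of $\tau_k$ is the left side of \eqref{eq:flow}. This proves \eqref{eq:hardy}. \hfill$\blacksquare$
\end{pf}

\subsection{System model}

As in \citep{Wu2015a}, the agents and measurements are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_k&=A_kx_k+B_ku_k+\widetilde B_k\xi_k,\qquad y_k=C_kx_k,\\
z_{kj}&=y_j-y_k+\omega\eta_{kj},\qquad j\in\mc N_k,
\end{aligned}
\end{equation}
with $x_k\in\mathbb R^{n_k}$, $y_k\in\mathbb R^r$, $\omega>0$, and disturbances $\xi_k,\eta_{kj}\in\mc L_2[0,\infty)$. Agent $k$ measures the $z_{kj}$ but not $y_k$.

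The models $(A_k,B_k,\widetilde B_k,C_k)$ belong to a finite set $\mc M$. This is no restriction on a single network. It matters when we state bounds that are uniform in $N$. We call a model detectable if its pair $(A,C)$ is detectable.

Split $x_k=x_k^++x_k^-$ along the spectral subspaces $X_k^+$ and $X_k^-$ of $A_k$ for $\operatorname{Re}s\ge0$ and $\operatorname{Re}s<0$. Let $T_kx_k$ be the function $t\mapsto C_ke^{A_kt}x_k^+$, and let $Y_k=\operatorname{im}T_k$. Thus $Y_k$ is the space of persistent outputs of agent $k$. Its nonzero elements neither tend to zero nor lie in $\mc L_2$. The pair $(A_k,C_k)$ is detectable exactly when $T_k$ is injective on $X_k^+$.

Let $\mc Y$ be the family consisting of $\{0\}$ and of these spaces for all models in $\mc M$. Their sum $Y$ has finite dimension, and we fix an inner product on it. Define $A_Yy=\dot y$ and $C_Yy=y(0)$ for $y\in Y$. Then $(A_Y,C_Y)$ is observable, since $C_Ye^{A_Yt}y=y(t)$, and
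\begin{equation}\label{eq:intertwine}
T_kA_k=A_YT_k,\qquad C_kx_k^+=C_YT_kx_k .
\end{equation}
In particular, each $Y_k$ is $A_Y$-invariant.

The agents that can produce a given $y\in Y$ form the set $\mc S_y=\{k:y\in Y_k\}$. Our bounds are expressed in terms of
\begin{equation}\label{eq:mu}
\mu=\min_{y\ne0}\mu(\mc S_y),\qquad\bar\mu=\min_{y\ne0}\bar\mu(\mc S_y).
\end{equation}
By Lemma~\ref{lem:mu}, either $\mu=0$ or $\mu\ge N^{-2}$.

\section{Cooperative Estimation design}

Throughout this section $u_k=0$.

\subsection{Estimation algorithm}

Let $x\ik$ stack $x_k$ and the $x_j$, $j\in\mc N_k$, and define $\xi\ik$ likewise. Let $A\ik$ and $\widetilde B\ik$ be the corresponding block-diagonal matrices. The measurements of agent $k$ are $z\ik=C\ik x\ik+\omega\eta\ik$, where block $j$ of $C\ik x\ik$ is $C_jx_j-C_kx_k$. The estimator of \cite{Wu2015a} is
\begin{equation}\label{eq:est}
\begin{aligned}
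\dot{\hat x}\ik={}&A\ik\hat x\ik+L\ik(z\ik-C\ik\hat x\ik)\\
&+\sum_{j\in\mc N_k}K_j\ik(\hat x_j^{(j)}-\hat x_j\ik),
\end{aligned}
\end{equation}
with $\hat x\ik(0)=0$. Here $\hat x_j\ik$ is the block of $\hat x\ik$ that estimates $x_j$, and the $K_j\ik$ are the block columns of their gain $K\ik$. With $F_k=A\ik-L\ik C\ik$ and $w_k=\widetilde B\ik\xi\ik-\omega L\ik\eta\ik$, the error $e\ik=x\ik-\hat x\ik$ satisfies
\begin{equation}\label{eq:err}
\dot e\ik=F_ke\ik+w_k-\sum_{j\in\mc N_k}K_j\ik(e_j\ik-e_j^{(j)}).
\end{equation}
The disturbance energy is
\[
\mc J=\sum_k\big(\|\xi\ik\|_2^2+\|\eta\ik\|_2^2\big),
\]
in which $\|\xi_k\|_2^2$ is counted $1+q_k$ times.

\textbf{Problem 1} \citep{Wu2015a}\textbf{:} Given $W\ik\ge0$ and $\gamma>0$, find gains such that
\begin{enumerate}
\item[(i)] the undisturbed system \eqref{eq:err} is exponentially stable;
\item[(ii)] for some $P\ik>0$, all initial states and disturbances satisfy
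\begin{equation}\label{eq:perf}
\sum_k\int_0^\infty e^{(k)\top}W\ik e\ik dt\le\gamma^2\mc J+I_0,
\end{equation}
where $I_0=\sum_kx\ik(0)^\top P\ik x\ik(0)$.
\end{enumerate}
We require (i) for all initial errors, which the LMI design also ensures.

\subsection{Filter gains design}

Assume that the models in $\mc M$ are detectable and that $\mu>0$. If $\mu=\infty$, all $A_k$ are Hurwitz. In that case we set $g=0$ and $\Omega_{kj}=0$ and go directly to the local gains.

\emph{Coupling weights.} Let $\mc U$ be the finite set of nonzero intersections of one or more members of $\mc Y$. For $U\in\mc U$ put $\mc S_U=\{k:U\subset Y_k\}$. Since $\mc S_U\subset\mc S_y$ for every nonzero $y\in U$, we have $\mu(\mc S_U)\ge\mu$. Let $m^U_{kj}$ be the weights of Lemma~\ref{lem:weights} for $\mc S_U$ and $\lambda=\mu/2$.

For $k\notin\mc S_U$, let $\Theta_k^U$ be the orthogonal projector of $Y$ onto $Y_k^\perp$. For $k\in\mc S_U$, define $\Theta_k^U$ by
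\begin{equation}\label{eq:harm}
\Big(\sum_{j\in\mc N_k}m^U_{kj}\Big)\Theta_k^U=\sum_{j\in\mc N_k}m^U_{kj}\Theta_j^U .
\end{equation}
This is a finite recursion because the weights are acyclic. Each $\Theta_k^U$ is a convex combination of orthogonal projectors onto spaces $(Y')^\perp$ with $Y'\in\mc Y$ and $U\not\subset Y'$. In particular, it is symmetric and has norm at most one.

The idea is that $\Theta_k^UT_kx_k$ is known to be zero outside $\mc S_U$, and that \eqref{eq:harm} allows relative measurements to carry this knowledge into $\mc S_U$. To see that these quantities determine $T_kx_k$, put
\[
\delta_U(y)=\min\{\operatorname{dist}(y,Y'):Y'\in\mc Y,\ U\not\subset Y'\}.
\]
Let $y\ne0$ lie in a member of $\mc Y$, and let $U$ be the intersection of all members that contain $y$. Then $U\not\subset Y'$ implies $y\notin Y'$, so $\delta_U(y)>0$. By continuity, homogeneity and compactness, there is $\delta>0$, depending only on $\mc M$, such that
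\begin{equation}\label{eq:delta}
\max_{U\in\mc U}\delta_U(y)\ge\delta\|y\|\quad\text{for all }y\in\bigcup_{Y'\in\mc Y}Y' .
\end{equation}
Define
\[
\Omega_{kj}=\sum_{U\in\mc U}m^U_{kj}\Theta_k^U\Theta_j^U,\qquad g=\frac{4(\|A_Y\|+1)}{\mu\delta^4}.
\]

\begin{lem}\label{lem:core}
Let $0<\mu<\infty$, and let $E_k$ be the orthogonal projector onto an $A_Y$-invariant subspace $Z_k\subset Y_k$. If $a_k(t)\in Z_k$ satisfy
\begin{equation}\label{eq:a}
\dot a_k=A_Ya_k+h_k-gE_k\!\sum_{j\in\mc N_k}\!\Omega_{kj}(a_k-a_j-\nu_{kj})
\end{equation}
with inputs $h_k(t)\in Z_k$ and $\nu_{kj}(t)\in Y$, then
\begin{equation}\label{eq:diss}
\frac{d}{dt}\|a\|^2\le-\|a\|^2+\|h\|^2+g|\mc U|\,\|\nu\|^2 .
\end{equation}
\end{lem}

\begin{pf}
Fix $U$ and put $v_k=\Theta_k^Ua_k$. For $k\notin\mc S_U$ we have $v_k=0$, since $a_k\in Y_k$. By \eqref{eq:harm} and the symmetry of $\Theta_k^U$,
\begin{multline*}
\sum_jm^U_{kj}\ip{a_k}{\Theta_k^U\Theta_j^U(a_k-a_j-\nu_{kj})}\\
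=\sum_jm^U_{kj}\ip{v_k}{v_k-v_j-\Theta_j^U\nu_{kj}} .
\end{multline*}
Sum over $k$, apply \eqref{eq:hardy} and $\|\Theta_j^U\|\le1$, and sum over $U$. This gives
\begin{multline}\label{eq:coercive}
2\sum_{(j,k)\in\mc E}\ip{a_k}{\Omega_{kj}(a_k-a_j-\nu_{kj})}\\
\ge\frac\mu2\sum_k\sum_U\|\Theta_k^Ua_k\|^2-|\mc U|\,\|\nu\|^2 .
\end{multline}
The description of $\Theta_k^U$ as a convex combination yields
\[
\|a_k\|\,\|\Theta_k^Ua_k\|\ge\ip{a_k}{\Theta_k^Ua_k}\ge\delta_U(a_k)^2 .
\]
Hence $\sum_U\|\Theta_k^Ua_k\|^2\ge\delta^4\|a_k\|^2$ by \eqref{eq:delta}. Using $E_ka_k=a_k$ and \eqref{eq:coercive}, we find
\begin{align*}
\frac{d}{dt}\|a\|^2\le{}&\Big(2\|A_Y\|+1-\frac{g\mu\delta^4}{2}\Big)\|a\|^2\\
&+\|h\|^2+g|\mc U|\,\|\nu\|^2 .
\end{align*}
The bracket equals $-1$. \hfill$\blacksquare$
\end{pf}

\emph{Local gains.} Take $Z_k=Y_k\cap\bigcap_{j\in\mc N_k}Y_j$, with orthogonal projector $E_k$. For $y\in Z_k$, let $J_ky$ be the local state whose block $i$, for each $i\in\{k\}\cup\mc N_k$, is the unique $x_i\in X_i^+$ with $T_ix_i=y$. By \eqref{eq:intertwine},
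\begin{equation}\label{eq:J}
A\ik J_k=J_kA_Y,\qquad C\ik J_k=0 .
\end{equation}
A local state with blocks $x_i\in X_i^+$ is unobservable for $(A\ik,C\ik)$ exactly when all the functions $T_ix_i$ coincide. So $\operatorname{im}J_k$ is the undetectable subspace of this pair, and the pair induced on the quotient by $\operatorname{im}J_k$ is detectable.

Choose $L\ik$ so that the map induced by $F_k$ on this quotient is Hurwitz. Make one such choice for each ordered list of models of an agent and its neighbours. Finally, set
\begin{equation}\label{eq:K}
K_j\ik=g\,J_kE_k\Omega_{kj}T_j .
\end{equation}

\begin{thm}\label{thm:main}
Fix a finite set $\mc M$ of detectable models, $\omega>0$ and an integer $d\ge1$. There are $c_1,\alpha>0$, depending only on these data, with the following property. For every network \eqref{eq:sys} with models in $\mc M$, degrees $p_k,q_k\le d$ and $\mu>0$, the above gains solve Problem 1 with $W\ik=I$, $P\ik=\gamma^2I$ and
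\begin{equation}\label{eq:gamma}
\gamma^2=c_1\Big(1+\frac1\mu\Big)\le c_1(1+N^2).
\end{equation}
All eigenvalues of \eqref{eq:err} have real part at most $-\alpha$.
\end{thm}

\begin{pf}
Define $\Phi_ke\ik=E_kT_ke_k\ik$. Then $\Phi_kJ_k$ is the identity on $Z_k$, so $Q_k=I-J_k\Phi_k$ projects onto $\ker\Phi_k$ along $\operatorname{im}J_k$. Write
\[
e\ik=J_ka_k+b\ik,\quad a_k=\Phi_ke\ik,\quad b\ik=Q_ke\ik .
\]
By \eqref{eq:J} and \eqref{eq:K}, $Q_kF_kJ_k=0$ and $Q_kK_j\ik=0$. Applying $Q_k$ to \eqref{eq:err} therefore gives
\begin{equation}\label{eq:b}
\dot b\ik=Q_kF_kb\ik+Q_kw_k .
\end{equation}
The restriction of $Q_kF_k$ to $\ker\Phi_k$ represents the quotient map, so it is Hurwitz.

For $j\in\mc N_k$, the definition of $J_k$ and $J_j$ gives
\[
T_je_j\ik=a_k+T_jb_j\ik,\qquad T_je_j^{(j)}=a_j+T_jb_j^{(j)} .
\]
Applying $\Phi_k$ to \eqref{eq:err} thus gives \eqref{eq:a} with
\[
h_k=\Phi_k(F_kb\ik+w_k),\qquad\nu_{kj}=T_j(b_j^{(j)}-b_j\ik).
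\]
If $\mu=\infty$, then $Z_k=\{0\}$ and this part of the error is absent.

There are finitely many lists of at most $d+1$ models. Hence $J_k,\Phi_k,Q_k,L\ik$ and $F_k$ range over a finite set that does not depend on the network. The error system is block triangular in $(b,a)$. The diagonal blocks for $b$ come from a finite set of Hurwitz maps. By \eqref{eq:diss}, the eigenvalues of the block for $a$ have real part at most $-1/2$. This proves (i) and the existence of $\alpha$.

Let $c$ denote constants that depend only on $\mc M,\omega,d$, and put $R=\mc J+\|e(0)\|^2$. Summing the $\mc L_2$ bounds for \eqref{eq:b} over $k$ gives $\|b\|_2^2\le cR$. Each $b\ik$ enters at most $2d$ of the signals $\nu$, so
\[
\|a(0)\|^2+\|h\|_2^2+\|\nu\|_2^2\le cR .
\]
Integration of \eqref{eq:diss} now yields $\|a\|_2^2\le c(1+g)R$. Consequently $\|e\|_2^2\le c_1(1+1/\mu)R$. Since $e\ik(0)=x\ik(0)$, this is (ii). The last inequality in \eqref{eq:gamma} follows from $\mu\ge N^{-2}$. \hfill$\blacksquare$
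\end{pf}

\begin{Remark}
The gain $L\ik$ needs only local models. The coupling gains need the graph, through one problem \eqref{eq:program} for each $U\in\mc U$. That problem is convex in the variables $\phi_k^2$, because
\[
(\sqrt s-\sqrt t)_+^2=\sup_{0\le m<1}\Big(ms-\frac{m}{1-m}\,t\Big).
\]
\end{Remark}

\begin{Remark}
Although $g$ grows like $1/\mu$, the design tolerates channel noise. A disturbance $\chi_{kj}$ added to the message from $j$ to $k$ only changes $\nu_{kj}$ by $-T_j\chi_{kj}$. Theorem~\ref{thm:main} therefore remains true with $\|\chi\|_2^2$ added to $\mc J$.
\end{Remark}

\subsection{Detectability conditions}

Call an iSCC \emph{detectable} if its agents, with the relative outputs on its internal edges, form a detectable system. \cite{Wu2015a} observed that this property is necessary for Problem 1, as is detectability of the whole network, which implies that of each $(A_k,C_k)$. We can now prove the converse.

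We say that an estimator \emph{respects the graph} if each $\hat x_k$ is a causal function of the measurements taken at $k$ and at the vertices from which $k$ is reachable. Nothing is assumed about its order, linearity or messages.

\begin{thm}\label{thm:iff}
For any network \eqref{eq:sys} and any weights $W\ik\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $(A_k,C_k)$ and every iSCC is detectable.
\item[(b)] Every $(A_k,C_k)$ is detectable and $\mu>0$.
\item[(c)] Problem 1 has a solution for some $\gamma$.
\item[(d)] Some estimator that respects the graph achieves $x_k-\hat x_k\to0$ for all $k$ and all initial states when there are no disturbances.
\end{enumerate}
\end{thm}

\begin{pf}
If $\mu=0$, then by Lemma~\ref{lem:mu} all agents of some iSCC can produce the same persistent output $y\ne0$. Their relative outputs then vanish while their states do not decay. So (a) implies (b).

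To pass from (b) to (c), apply Theorem~\ref{thm:main} with the models and degrees of the given network, and scale $\gamma$ and $P\ik$ to account for $W\ik$. Statement (c) implies (d) with $\hat x_k=\hat x_k\ik$.

Assume (d). Consider a free motion of one agent with zero output, all other agents being at rest. It gives the same measurements as the zero motion, and hence the same estimates. These tend to zero, so the motion does too. The same argument applies to a free motion of an iSCC with zero internal relative outputs, because the estimates in an iSCC depend on no other measurements. This proves (a). \hfill$\blacksquare$
\end{pf}

\begin{Remark}
Replacing every $A_k$ by $A_k+\beta I$ shifts the matrix of \eqref{eq:err} by $\beta I$. So its spectrum can be placed in $\operatorname{Re}s<-\beta$ if and only if the shifted agents satisfy (a).
\end{Remark}

\subsection{Comparison with centralized estimation}

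A \emph{centralized estimator} is any causal map from the complete measurement $z$ to an estimate $\hat x$ of $x$. Let $\gamma_c$ be the infimum of all $\gamma$ for which some centralized estimator satisfies
\begin{equation}\label{eq:central}
\|x-\hat x\|_2^2\le\gamma^2\mc J+I_0
\end{equation}
for all initial states and disturbances, with some quadratic form $I_0$ in $x(0)$. A solution of Problem 1 with $W\ik\ge\operatorname{diag}(I_{n_k},0)$ has $\gamma\ge\gamma_c$.

\begin{thm}\label{thm:lower}
Let the assumptions of Theorem~\ref{thm:main} hold, and suppose that some $A_k$ is not Hurwitz. With $\bar c=\max_k\|C_k\|$,
\begin{equation}\label{eq:lower}
\gamma_c^2\ge\frac{\omega^2}{\bar c^{\,2}\,\bar\mu}.
\end{equation}
This bound needs no restriction on the degrees. The level \eqref{eq:gamma} satisfies $\gamma^2\le c_2(\bar\mu/\mu)\gamma_c^2$, where $c_2$ depends only on $\mc M,\omega,d$. Furthermore,
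\begin{enumerate}
\item[(a)] $\bar\mu/\mu=2$ if $\mc G$ is bidirectional;
\item[(b)] $\bar\mu/\mu\le\pi^2$ if $\mc G$ is a directed ring;
\item[(c)] $\bar\mu/\mu\le1+\ell^2d^\ell$ if every edge lies on a directed cycle of length at most $\ell$.
\end{enumerate}
\end{thm}

\begin{pf}
An estimator that satisfies \eqref{eq:central} maps $z=0$ to $\hat x=0$ almost everywhere. By causality, every motion with $z=0$ on $[0,t_1]$ therefore satisfies
\begin{equation}\label{eq:hidden}
\int_0^{t_1}\|x\|^2dt\le\gamma^2\mc J+I_0,
\end{equation}
where the disturbances may be switched off after $t_1$.

Choose $y\ne0$ and a unit vector $\phi\in\mc K_{\mc S_y}$ with $\bar{\mc D}(\phi)=\bar\mu$. Take $\xi=0$ and initial states for which $y_k(t)=\phi_ky(t)$ for all $k$. The disturbance $\eta_{kj}=(\phi_k-\phi_j)y/\omega$ on $[0,t_1]$ makes $z$ vanish there. Since $\|x(t)\|\ge\|y(t)\|/\bar c$, inequality \eqref{eq:hidden} gives
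\[
\Big(\frac1{\bar c^{\,2}}-\frac{\gamma^2\bar\mu}{\omega^2}\Big)\int_0^{t_1}\|y\|^2dt\le I_0 .
\]
The integral diverges as $t_1\to\infty$, which proves \eqref{eq:lower}.

The indicator of one vertex with $Y_k\ne\{0\}$ shows that $\mu\le d$. So \eqref{eq:gamma} gives $\gamma^2\le c_1(d+1)/\mu$, and the comparison follows from \eqref{eq:lower}.

Claim (a) follows from $\bar{\mc D}=2\mc D$.

For (b), a nonempty $\mc S_y$ is a proper subset of the ring, because $\mu>0$. It is a union of maximal arcs, the longest having $l$ vertices, say. The energy $\mc D$ is additive over these arcs, so $\mu(\mc S_y)\ge l^{-2}$ by Lemma~\ref{lem:mu}. The vector with entries $\sin(\pi i/(l+1))$, $i=1,\dots,l$, on the longest arc gives $\bar\mu(\mc S_y)\le4\sin^2\frac{\pi}{2(l+1)}\le\pi^2l^{-2}$.

For (c), fix for each edge $(j,k)$ a path from $k$ to $j$ with fewer than $\ell$ edges. Then $(\phi_j-\phi_k)_+^2$ is at most $\ell$ times the sum of the terms of $\mc D(\phi)$ on that path. A given edge lies on at most $d+\dots+d^{\ell-1}\le\ell d^\ell$ of these paths. Hence $\bar{\mc D}\le(1+\ell^2d^\ell)\mc D$. \hfill$\blacksquare$
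\end{pf}

On a directed ring, both $\gamma$ and $\gamma_c$ are thus of the order of the longest run of consecutive agents that share a nonzero persistent output.

\subsection{Unbounded degrees}

The order of \eqref{eq:est} grows with $p_k$, and $c_1$ depends on $d$. On bidirectional graphs, both dependences disappear if each agent estimates only its own state. Let $n$ be the largest state dimension in $\mc M$, and let $q_{\min}=\min_kq_k$.

\begin{thm}\label{thm:degree}
Fix $\omega>0$ and a finite set $\mc M$ of detectable models, each with $\widetilde B\ne0$. There is $c_3$, depending only on $\mc M$ and $\omega$, such that every bidirectional network with models in $\mc M$ and $\mu>0$ has LTI estimators with the following properties. Estimator $k$ has order at most $(2n+1)n_k$ and computes $\hat x_k$ from $z\ik$ and the $\hat x_j$, $j\in\mc N_k$. Without disturbances, $x-\hat x\to0$ exponentially. Inequality \eqref{eq:central} holds with $\gamma\le c_3\gamma_c$.
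\end{thm}

\begin{pf}
Here $c$ denotes positive constants that depend only on $\mc M$ and $\omega$. For an edge $(j,k)$, the difference $s_{kj}=T_jx_j-T_kx_k$ lies in the $A_Y$-invariant space $Y_j+Y_k$. This space has dimension at most $2n$, and $(A_Y,C_Y)$ is observable on it. Choose $L_{kj}$, depending only on the two models, so that the filter
\[
\dot{\hat s}_{kj}=A_Y\hat s_{kj}+L_{kj}(z_{kj}-C_Y\hat s_{kj})
\]
on $Y_j+Y_k$ has all its poles at $-1$. Now take $Z_k=Y_k$, with orthogonal projector $E_k$, and let $\hat v_k\in Y_k$ obey
\[
\dot{\hat v}_k=A_Y\hat v_k+gE_k\sum_{j\in\mc N_k}\Omega_{kj}(\hat v_j-\hat v_k-\hat s_{kj}).
\]
All filters start at zero. Define $\hat x_k\in X_k^+$ by $T_k\hat x_k=\hat v_k$.

Agent $k$ needs the edge filters only through the signal $E_k\sum_j\Omega_{kj}\hat s_{kj}$, which has at most $n_k$ coordinates. The transfer function from $z\ik$ to each coordinate is strictly proper with common denominator $(s+1)^{2n}$. Its observer canonical form has $2n$ states, whatever the number of inputs. This gives the stated order.

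By \eqref{eq:intertwine}, $\nu_{kj}=\hat s_{kj}-s_{kj}$ satisfies
\begin{align*}
\dot\nu_{kj}={}&(A_Y-L_{kj}C_Y)\nu_{kj}-T_j\widetilde B_j\xi_j+T_k\widetilde B_k\xi_k\\
&+L_{kj}(C_jx_j^--C_kx_k^-+\omega\eta_{kj}).
\end{align*}
The errors $a_k=T_kx_k-\hat v_k$ satisfy \eqref{eq:a} with $h_k=T_k\widetilde B_k\xi_k$, and are absent if $\mu=\infty$. Also $\|x_k-\hat x_k\|\le c\|a_k\|+\|x_k^-\|$. The cascade $(x^-,\nu,a)$ is exponentially stable by Lemma~\ref{lem:core}, which proves convergence.

Up to quadratic terms in $x(0)$, and using $p_k=q_k$, we have
\begin{align*}
\|x^-\|_2^2+\|h\|_2^2&\le c\sum_k\|\xi_k\|_2^2\le\frac{c\,\mc J}{1+q_{\min}},\\
\|\nu\|_2^2&\le c\Big(\|\eta\|_2^2+2\sum_kq_k\|\xi_k\|_2^2\Big)\le2c\,\mc J .
\end{align*}
Integrating \eqref{eq:diss} gives \eqref{eq:central} with
\[
\gamma^2\le c\Big(\frac1\mu+\frac1{1+q_{\min}}\Big).
\]

It remains to bound both terms by $c\gamma_c^2$. For the first, use \eqref{eq:lower} and $\bar\mu=2\mu$ if $\mu<\infty$. For the second, take $k$ with $q_k=q_{\min}$ and $x(0)=0$. On $[0,1]$ apply a constant $\xi_k$, depending only on the model, with $\widetilde B_k\xi_k\ne0$. Cancel $y_k$ by measurement disturbances on the $2q_k$ edges at $k$. Then $z=0$ on $[0,1]$ and $\mc J\le c(1+q_{\min})$, while $\int_0^1\|x_k\|^2dt$ is a positive constant of the model. Now \eqref{eq:hidden} gives $1/(1+q_{\min})\le c\gamma_c^2$. \hfill$\blacksquare$
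\end{pf}

\section{Synchronization using relative imperfect measurements}

\cite{Wu2015a} combine their estimator with the controller of \cite{Wieland2011},
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot\zeta_k&=S\zeta_k+\Delta_k,\qquad\Delta_k=\sum_{j\in\mc N_k}(\zeta_j-\zeta_k),\\
u_k&=\Lambda_k\zeta_k+H_k(\hat x_k\ik-\Pi_k\zeta_k).
\end{aligned}
\end{equation}
Their closed-loop theorem assumes that Problem 1 has a solution. Theorem~\ref{thm:main} supplies one, with a bound on its level. As in their work, the neighbours' inputs are communicated, and $B_iu_i$ is added to block $i$ of \eqref{eq:est}. The error system \eqref{eq:err} is then unchanged.

\begin{cor}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $\mc G$ have a directed spanning tree. Fix $S$ with purely imaginary spectrum and a matrix $\Gamma$. Suppose that for each model in $\mc M$ we have fixed $\Pi_k,\Lambda_k,H_k$ such that $A_k+B_kH_k$ is Hurwitz and
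\[
A_k\Pi_k+B_k\Lambda_k=\Pi_kS,\qquad C_k\Pi_k=\Gamma .
\]
Then $y_j-y_k\to0$ for all $j,k$ when there are no disturbances. In general, $\epsilon_k=x_k-\Pi_k\zeta_k$ satisfies
\begin{align*}
\|\epsilon\|_2^2\le{}&c\Big(1+\frac1\mu\Big)\big(\mc J+\|x(0)\|^2\big)\\
&+c\big(\|\epsilon(0)\|^2+\|\Delta\|_2^2\big),
\end{align*}
where $c$ depends only on $\mc M,\omega,d$ and the fixed controller data.
\end{cor}

\begin{pf}
If $\mc L$ is the Laplacian of $\mc G$, then $\zeta(t)=(e^{-\mc Lt}\otimes e^{St})\zeta(0)$. Since $\mc G$ has a spanning tree and $e^{St}$ grows at most polynomially, all differences $\zeta_j-\zeta_k$ decay exponentially. From \eqref{eq:sys} and \eqref{eq:ctrl},
\[
\dot\epsilon_k=(A_k+B_kH_k)\epsilon_k+\widetilde B_k\xi_k-B_kH_ke_k\ik-\Pi_k\Delta_k .
\]
These stable systems range over a finite set. Sum their $\mc L_2$ bounds and insert Theorem~\ref{thm:main} to obtain the inequality. Without disturbances $\epsilon_k\to0$, and $y_k=C_k\epsilon_k+\Gamma\zeta_k$ gives synchronization. \hfill$\blacksquare$
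\end{pf}

\section{Examples}

In both examples the agents are scalar, with $A_k\in\{0,-1\}$ and $C_k=\widetilde B_k=\omega=1$. We take $W\ik=\operatorname{diag}(1,0)$ and $m\ge3$. All degrees are at most two and $\mu>0$, so Theorem~\ref{thm:main} achieves $\gamma=O(m)$.

\emph{The LMIs can be exponentially conservative.} Take a stable root $0$ and integrators $1,\dots,m$ and $1',\dots,m'$, with edges $(k-1,k)$ and $(k,k')$ for $k=1,\dots,m$. No edge can be deleted without losing solvability. The vector $\phi_k=\phi_{k'}=k$ gives $\bar\mu\le3/(2m^2)$. By \eqref{eq:lower}, $\gamma_c\ge\sqrt{2/3}\,m$. So our level has the optimal order, and the factor $N^2$ in \eqref{eq:gamma} cannot be improved.

The LMI of \citet[Theorem 1]{Wu2015a} at vertex $k$ involves parameters $\alpha_0,\pi_k>0$ and the upper left block $P_{11}\ik$ of $P\ik>0$. Put $\rho_k=\pi_kP_{11}\ik>0$. For scalar agents, written as a quadratic form, it states that
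\begin{align*}
&2e^\top P\ik\Big[A\ik e-L\ik(C\ik e+\omega\eta)+\widetilde B\ik\xi\\
&\qquad\qquad+\sum_{j\in\mc N_k}K_j\ik(t_j-e_j)\Big]\\
&+e^\top(\alpha_0P\ik+W\ik)e+q_k\rho_ke_k^2\\
&\qquad<\gamma^2(\|\eta\|^2+\|\xi\|^2)+\sum_{j\in\mc N_k}\rho_jt_j^2
\end{align*}
for all nonzero $(e,\eta,\xi,(t_j))$. For $2\le k\le m$ we have $A\ik=0$. Choose $e_k=1$, $e_{k-1}=t_{k-1}=t$, $\eta=1-t$ and $\xi=0$. The square bracket vanishes, leaving
\[
1+q_k\rho_k<\gamma^2(1-t)^2+\rho_{k-1}t^2 .
\]
With $t=1$ we get $\rho_{m-1}>1$, and $\rho_{k-1}>1+2\rho_k$ for $2\le k<m$. Hence $\rho_2>2^{m-2}-1$. With $t=0$ and $k=2$ we get
\[
\gamma^2>2^{m-1}-1 .
\]
For every choice of parameters, the level certified by the LMIs is therefore exponential in $N=2m+1$.

\emph{Strong connectivity does not give a constant factor.} Remove the root, make the agents $k'$ stable, and add the edges $((k+1)',k')$ for $k<m$ and $(1',1)$. The graph is now strongly connected. The centralized estimator $\dot{\hat x}_k=-\hat x_k-z_{k'k}$, $\hat x_{k'}=0$ treats each pair $k,k'$ separately, so $\gamma_c$ is bounded independently of $m$. In contrast, every solution of Problem 1 has
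\begin{equation}\label{eq:ladder}
\gamma\ge\frac{2m+1}{3\pi}.
\end{equation}

To prove this, take $\xi=0$ and constant states $x_k=\phi_k$, $x_{k'}=0$. Cancel the measurements of agents $1,\dots,m$ by constant disturbances. Their power is $\sum_{k=1}^m(\phi_k-\phi_{k-1})^2$, where $\phi_0=0$.

The estimator network has the same Hurwitz state matrix as \eqref{eq:err}. It therefore tends to an equilibrium that depends linearly on $\phi$. The $2m$ equilibrium equations of estimators $1,\dots,m$ are homogeneous, and they are linearly independent because that matrix is nonsingular. They involve only $2m+1$ unknowns, namely the states of these estimators and the message $\hat x_{1'}^{(1')}$. So the limit of these unknowns lies on a fixed line.

Consequently, the span of the vectors $\big(\sin\frac{\pi k}{2m+1}\big)_k$ and $\big(\sin\frac{3\pi k}{2m+1}\big)_k$ contains some $\phi\ne0$ for which $\hat x_k\ik\to0$ for $k=1,\dots,m$. These two vectors are orthogonal eigenvectors of the power form, with eigenvalues at most $(3\pi/(2m+1))^2$. Switch the disturbances off at time $t_1$, divide \eqref{eq:perf} by $t_1$, and let $t_1\to\infty$. This gives $\|\phi\|^2\le\gamma^2(3\pi/(2m+1))^2\|\phi\|^2$, which is \eqref{eq:ladder}. Our gains again have the best order among the estimators \eqref{eq:est}, but none of these stays within a constant factor of $\gamma_c$.

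\section{Conclusion}

The cooperative estimator of Wu, Ugrinovskii and Allg\"ower exists under the same detectability conditions as an unrestricted estimator that respects the graph. For finitely many agent types and bounded degrees, explicit gains give an $\mc H_\infty$ level that grows at most linearly with $N$. When some agent is not asymptotically stable, this level is within a constant factor of the centralized optimum on bidirectional graphs and directed rings.

The constants depend on the set of models and have not been optimized, so the LMIs may give a smaller level for a particular small network. We do not know whether the constant factor persists for infinite families of models, or what the best level of \eqref{eq:est} is on a general directed graph.

\end{document}
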